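# A SHARP SAFETY FACTOR FOR EXTENDED BAUM TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constant in an Extended Baum (EB) transformation has two jobs: it must keep the updated probabilities nonnegative, and it must make the objective function grow. We ask by what factor the second requirement can exceed the first. For polynomials of degree $d$ with coefficients of arbitrary sign, we prove that the best factor lies between $d/\sqrt3-2$ and $(d+1)/\sqrt3+2$. The upper bound does not depend on the number of distributions or on their sizes. Its proof compares the objective with a sum of functions of one variable and gives an explicit estimate of the growth. We also show that, for one distribution, $d^2$ times the oscillation of the objective is a sufficient denominator in the EB formula, and that this is best possible. This last constant also gives growth transformations for multivariate Gaussians.

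## 1. INTRODUCTION

Let $D=\{z_{ij}\ge0,\ \sum_jz_{ij}=1\}$ be a finite product of simplices. We call $z_i=(z_{ij})_j$ a row of $z$. For a smooth function $F$ put $c_{ij}=z_{ij}\partial_{ij}F(z)$. The EB transformation for discrete probabilities is

$$\hat z_{ij}=\frac{c_{ij}+C_iz_{ij}}{\sum_kc_{ik}+C_i}. \tag{1}$$

Adding a multiple of $\sum_jz_{ij}-1$ to $F$ shifts $C_i$ without changing $F$ on $D$. We therefore measure the constant by the denominator $K_i=\sum_kc_{ik}+C_i$. Formula (1) becomes

$$\hat z_{ij}=T^K_{ij}(z)=z_{ij}\Big(1+\frac{g_{ij}(z)}{K_i}\Big),\qquad g_{ij}=\partial_{ij}F-\sum_kz_{ik}\partial_{ik}F. \tag{2}$$

The functions $g_{ij}$ depend only on the restriction of $F$ to $D$. For positive $K_i$, the map $T^K$ sends $D$ into $D$ exactly when every $K_i$ is at least the *positivity threshold*

$$A_i=\max_{z\in D}\max_j\,\big(-g_{ij}(z)\big). \tag{3}$$

If $A_i=0$, then on $D$ the function $F$ does not depend on row $i$, and that row never moves. We discard such rows.

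Define the *safety factor* $\kappa_d$ as the least $\kappa\ge1$ such that $F(\hat z)\ge F(z)$ for every $D$, every polynomial $F$ of degree at most $d$, every $z\in D$ and all $K_i\ge\kappa A_i$. Our main result, proved in Theorems 1 and 2, is

$$\frac d{\sqrt3}-2\ \le\ \kappa_d\ \le\ \frac{d+1}{\sqrt3}+2. \tag{4}$$

The maximum over $z$ in (3) is necessary. If the threshold were computed only at the current point, then every nontrivial step with factor $\kappa$ would multiply some coordinate by $1-1/\kappa$. Such a step decreases $F=z_1z_2$ at points close to its maximum, however large $\kappa$ is.

Baum and Eagon [3] proved growth with $C_i=0$ for homogeneous polynomials with nonnegative coefficients. Gopalakrishnan, Kanevsky, Nádas and Nahamoo [7] reduced rational functions to this case by adding a polynomial that is constant on $D$ and dominates the negative coefficients. The recent EM schemes of Asai and Gotoh [1] also take their constants from the coefficients. Kanevsky [8] showed that, at a given point, all sufficiently large constants give growth for a differentiable $F$, for both discrete and Gaussian parameters; see also Axelrod et al. [2]. In speech recognition the constant is commonly taken to be at least twice the value that keeps the updated variances positive [14], and this practice suggested our question. The closest result known to us is that of Palaiopanos, Panageas and Piliouras [11]. They proved that every admissible constant gives monotonicity for the expected potential of a congestion game, which is linear in each row. We know of no earlier bound on $\kappa_d$ for general $d$.

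We use three classical facts; see [4].

* *Bernstein's inequality.* A real trigonometric polynomial $q$ of degree at most $N$ satisfies $\max|q'|\le N\max|q|$.
* *Markov's inequality.* A real polynomial $q$ of degree at most $N$ satisfies $|q'|\le N^2(\max_{[0,1]}q-\min_{[0,1]}q)$ on $[0,1]$.
* *The Fejér–Riesz theorem.* A nonnegative trigonometric polynomial of degree at most $N$ equals $|P(e^{\mathrm is})|^2$ for some complex polynomial $P$ of degree at most $N$.

## 2. COMPARISON

The principle in this section reduces the proof of growth to an inequality in one variable.

Let $D^\circ$ be the set of points of $D$ with positive coordinates. A vector $v$ is *tangent* if each of its rows sums to zero. The Fisher norm of a row at $p\in D^\circ$ is given by $\|v_i\|_p^2=\sum_jv_{ij}^2/p_{ij}$.

For positive constants $B_i$ and real variables $u_{ij}$, put

$$S_i=\sum_je^{u_{ij}},\qquad p_{ij}=\frac{e^{u_{ij}}}{S_i},\qquad \Phi_B(u)=F(p)+\sum_iB_i\log S_i. \tag{5}$$

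Then $\Phi_B(\log z)=F(z)$ for $z\in D^\circ$, and differentiation gives

$$\frac{\partial\Phi_B}{\partial u_{ij}}=B_i\,T^B_{ij}(p). \tag{6}$$

For a parameter $M>0$ we write

$$b(a,r)=\frac{a+M}{\sqrt r}-M,\qquad b_+=\max(b,0).$$

**Lemma 1** *Let $F$ be twice continuously differentiable near $D$, let $B_i>A_i$, and let $T=T^B$. Suppose that, for some $L\ge0$,*

$$\sum_j\frac{(\partial_vT_{ij}(p))^2}{T_{ij}(p)}\le L^2\max_k\|v_k\|_p^2 \tag{7}$$

*for all $p\in D^\circ$, all tangent $v$ and all $i$. Let $0<\rho<1$ and $M\ge L/\sqrt\rho$. If $z\in D^\circ$, $w\in D$ and $w_{ij}\ge\rho z_{ij}$ for all $i,j$, then*

$$F(w)-F(z)\ge\sum_{ij}B_iz_{ij}\int_1^{w_{ij}/z_{ij}}\big(b_+(a_{ij},r)^2-1\big)\,dr, \tag{8}$$

*where $a_{ij}=\sqrt{T_{ij}(z)/z_{ij}}$.*

**Proof** Write $\Phi=\Phi_B$. Since $B_i>A_i$, all $T_{ij}$ are positive on $D^\circ$.

**Step 1: A diagonal bound for the Hessian.** Let $H$ be the Hessian of $\Phi$ at $u$, and let $G=\operatorname{diag}\big(B_i\sqrt{T_{ij}(p)\,p_{ij}}\big)$. We claim that

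$$H\succeq-LG. \tag{9}$$

Suppose that $Hh=\lambda Gh$ with $h\ne0$. When $u$ moves in the direction $h$, the point $p$ has velocity $v_{ij}=p_{ij}(h_{ij}-\sum_lp_{il}h_{il})$. Hence

$$\|v_i\|_p^2\le s_i:=\sum_jp_{ij}h_{ij}^2.$$

By (6), the equation $Hh=\lambda Gh$ reads $\partial_vT_{ij}=\lambda\sqrt{T_{ij}p_{ij}}\,h_{ij}$. So the left side of (7) equals $\lambda^2s_i$. Choosing the row with the largest $s_i$ gives $|\lambda|\le L$. Thus all eigenvalues of the symmetric matrix $G^{-1/2}HG^{-1/2}$ lie in $[-L,L]$, which proves (9).

**Step 2: A separable minorant.** Define

$$\beta_{ij}(s)=(a_{ij}+M)\sqrt{z_{ij}}-Me^{s/2},\qquad x^*_{ij}=z_{ij}(1+a_{ij}/M)^2.$$

Consider the box $\Omega=\{u:\ \rho z_{ij}\le e^{u_{ij}}<x^*_{ij}\}$, which contains $\log z$. On $\Omega$ we have $\beta_{ij}(u_{ij})>0$ and $\beta'_{ij}(u_{ij})<0$. Put

$$W(u)=\Phi(u)-\sum_{ij}B_i\int_{\log z_{ij}}^{u_{ij}}\beta_{ij}(s)^2\,ds.$$

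Its partial derivatives are $W_{ij}=B_i(T_{ij}-\beta_{ij}^2)$. They all vanish at $u=\log z$.

On $\Omega$ we have $S_i\ge\rho$, so $L\sqrt{p_{ij}}\le Me^{u_{ij}/2}=-2\beta'_{ij}$. Using (9), and then the inequality $2\beta(\sqrt T-\beta)\le T-\beta^2$ together with $\beta'<0$, we obtain

$$\nabla_u^2W\ \succeq\ \operatorname{diag}\Big(2B_i\beta'_{ij}\big(\sqrt{T_{ij}}-\beta_{ij}\big)\Big)\ \succeq\ \operatorname{diag}\Big(\frac{\beta'_{ij}}{\beta_{ij}}W_{ij}\Big). \tag{10}$$

Introduce the coordinates $\xi_{ij}=\int_{\log z_{ij}}^{u_{ij}}\beta_{ij}(s)\,ds$. In these coordinates $\Omega$ is again a box. The chain rule gives

$$\operatorname{diag}(\beta)\,\nabla_\xi^2W\,\operatorname{diag}(\beta)=\nabla_u^2W-\operatorname{diag}\Big(\frac{\beta'_{ij}}{\beta_{ij}}W_{ij}\Big).$$

By (10), $W$ is convex in $\xi$, so its critical point is a global minimum. Therefore

$$W(u)\ge W(\log z)=F(z) \tag{11}$$

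on $\Omega$, and by continuity on its closure.

**Step 3: Truncation.** Put $x_{ij}=\min(w_{ij},x^*_{ij})$. Then $\log x$ lies in the closure of $\Omega$. By (6), $\Phi$ increases in each variable. Hence (11) gives

$$F(w)\ge\Phi(\log x)\ge F(z)+\sum_{ij}B_i\int_{\log z_{ij}}^{\log x_{ij}}\beta_{ij}(s)^2\,ds.$$

Substitute $e^s=z_{ij}r$. Since $b_+(a_{ij},r)=0$ for $r\ge x^*_{ij}/z_{ij}$, the integral becomes $z_{ij}\int_1^{w_{ij}/z_{ij}}b_+(a_{ij},r)^2dr$. Subtracting $\sum_{ij}B_i(w_{ij}-z_{ij})=0$ gives (8). Q.E.D.

Step 2 is modelled on the passage from local to global supporting functions in optimal transport; see [9].

## 3. THE SAFETY FACTOR FOR DISCRETE PROBABILITIES

For $a\ge0$ and $0<t<1$ put

$$I(a,t)=\int_1^{1+t(a^2-1)}\big(b_+(a,r)^2-1\big)\,dr.$$

**Theorem 1** *Let $F$ be a real polynomial of degree at most $d$. Put*

$$\kappa=\frac{d+1}{\sqrt3}+2,\qquad M=\sqrt3\Big(\kappa-\frac32\Big).$$

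*If $z\in D$ and $K_i\ge\kappa A_i$ for all $i$, then $F(\hat z)>F(z)$ unless $\hat z=z$. More precisely,*

$$F(\hat z)-F(z)\ge\sum_{ij}A_iz_{ij}\,I\Big(\sqrt{1+g_{ij}(z)/A_i},\ \frac{A_i}{K_i}\Big). \tag{12}$$

*Each summand is positive if $\hat z_{ij}\ne z_{ij}$, and zero otherwise.*

**Proof** We need two lemmas. The first verifies hypothesis (7), and the second determines the sign of $I$.

**Lemma 2** *Let $T:D\to D$ be a polynomial map of degree at most $N$ with $T(D^\circ)\subset D^\circ$. Then (7) holds with $L=N$.*

**Proof** Put $\sigma_k=\|v_k\|_p$. By homogeneity we may assume that $\max_k\sigma_k=1$. Consider the curve

$$\gamma_{kl}(s)=\Big(\sqrt{p_{kl}}\cos\frac s2+\frac{v_{kl}}{\sqrt{p_{kl}}}\sin\frac s2\Big)^2+(1-\sigma_k^2)\,p_{kl}\sin^2\frac s2. \tag{13}$$

Its coordinates are nonnegative trigonometric polynomials of degree at most one, and each row sums to one. Also $\gamma(0)=p$ and $\gamma'(0)=v$.

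Fix $i$. The functions $\tau_j(s)=T_{ij}(\gamma(s))$ are nonnegative trigonometric polynomials of degree at most $N$ with sum one. Write $\tau_j(s)=|P_j(e^{\mathrm is})|^2$ by the Fejér–Riesz theorem, and put $q_j(s)=e^{-\mathrm iNs}P_j(e^{2\mathrm is})$.

The vector $q(s)$ has Euclidean norm one, and its entries are trigonometric polynomials of degree at most $N$. Bernstein's inequality, applied to $\operatorname{Re}\langle q(s),e\rangle$ for every unit vector $e$, gives $\|q'(0)\|\le N$. Since $\tau_j(2s)=|q_j(s)|^2$, we have $|\tau_j'(0)|\le|q_j(0)|\,|q_j'(0)|$. Therefore

$$\sum_j\frac{\tau_j'(0)^2}{\tau_j(0)}\le\|q'(0)\|^2\le N^2.$$

Q.E.D.

Inscribed ellipses such as (13) are a standard tool for polynomial inequalities [12]. The bound $N^2$ is the analogue of the Heisenberg limit for Fisher information [6].

**Lemma 3** *Let $\kappa\ge2$ and $M=\sqrt3(\kappa-3/2)$. Then $I(a,t)>0$ whenever $a\ge0$, $a\ne1$ and $0<t\le1/\kappa$.*

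**Proof** The integrand is nonincreasing in $r$, so $I(a,t)$ is concave in $t$. It vanishes at $t=0$. It is therefore enough to take $t=1/\kappa$. Put $h=|a^2-1|/\kappa$. The function $b(a,\cdot)$ is decreasing and strictly convex. At $r=1$ it has value $a$ and derivative $-(a+M)/2$.

*Case $a>1$.* For $s>0$ we have $b(a,1+hs)>a-\ell_0s$, where

$$\ell_0=\frac{c\,(a^2-1)}2,\qquad c=\frac{a+M}{\kappa}=\sqrt3+\frac1\kappa\Big(a-\frac{3\sqrt3}2\Big).$$

So it suffices to find $\ell\ge\ell_0$ such that $J:=\int_0^1(a-\ell s)_+^2\,ds\ge1$.

If $a\le3\sqrt3/2$, then $c\le\sqrt3$, and we take $\ell=\sqrt3(a^2-1)/2$. When $\ell\le a$,

$$J-1=a^2-a\ell+\frac{\ell^2}3-1=\frac{(a^2-1)(a-\sqrt3)^2}4\ge0.$$

When $\ell\ge a$,

$$J-1=\frac{a^3}{3\ell}-1=\frac{(a-\sqrt3)^2(2a+\sqrt3)}{3\sqrt3\,(a^2-1)}\ge0.$$

If $a>3\sqrt3/2$, then $1/\kappa\le2/3$ gives $c\le2a/3$. We take $\ell=a^3/3$. Then $\ell\ge a$ and $J=a^3/(3\ell)=1$.

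*Case $a<1$.* We have $h\le1/\kappa$, $\ 1+M\le2(\kappa-1)$ and $(1-h)^{-1/2}-1\le h/(2(1-h))$. Hence

$$b(a,1-h)-a\le\frac{(1+M)(1-a^2)}{2(\kappa-1)}\le1-a^2.$$

By convexity, $0\le b(a,1-hs)\le a+(1-a^2)s$ for $0\le s\le1$. Therefore

$$\frac{I(a,1/\kappa)}h\ge1-\int_0^1\big(a+(1-a^2)s\big)^2ds=\frac{(1-a^2)(1-a)(2-a)}3>0.$$

Q.E.D.

We return to Theorem 1. Put $L=d+1=\sqrt3(\kappa-2)$ and $\rho=1-1/\kappa$. Then

$$\rho M^2-L^2=3\Big(\frac54-\frac9{4\kappa}\Big)>0,$$

so $M\ge L/\sqrt\rho$.

Let $z\in D^\circ$, $t_i=A_i/K_i\le1/\kappa$ and $B_i=A_i+\varepsilon$ with $\varepsilon>0$. By (2), the map $T^B$ is polynomial of degree at most $d+1$, so Lemma 2 gives (7). Put

$$w_{ij}=z_{ij}\big(1+t_ig_{ij}(z)/B_i\big).$$

Then $w\in D$ and $w_{ij}\ge\rho z_{ij}$. Lemma 1 yields

$$F(w)-F(z)\ge\sum_{ij}B_iz_{ij}\,I\Big(\sqrt{1+g_{ij}(z)/B_i},\ t_i\Big).$$

As $\varepsilon\to0$ we have $w\to\hat z$, which proves (12) on $D^\circ$. Both sides of (12) are continuous on $D$, so it holds on all of $D$. The statement about the summands follows from Lemma 3. Q.E.D.

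**Remarks.**

1. For large $K_i$, the right side of (12) has leading term $\sum_{ij}z_{ij}g_{ij}^2/K_i$. This is the exact first-order growth given by linearization [8].
2. The numbers $K_i$ may depend on $z$. Thus (1) is a growth transformation on all of $D$ for any fixed constants $C_i\ge\kappa A_i-\min_{z\in D}\sum_jc_{ij}(z)$.
3. The degree was used only in Lemma 2. For any twice continuously differentiable $F$ satisfying (7), the same argument gives growth whenever $K_i\ge(L/\sqrt3+2)B_i$.

## 4. SHARPNESS OF THE SAFETY FACTOR

The estimates in Lemma 3 are tight at $a=\sqrt3$. This value tells us where to start a bad step.

**Theorem 2** *Let $N\ge3$ be odd. There is a polynomial $F$ of degree $N-1$ on the simplex $z_1+z_2=1$ with threshold $A=1$, and there are a point $z$ and a positive $K\ge N/\sqrt3-2$, such that $\hat z\in D$ and $F(\hat z)<F(z)$. Consequently $\kappa_d\ge d/\sqrt3-2$ for all $d$.*

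**Proof**

**Step 1: The polynomial.** Write $x=z_1=\sin^2\theta$, and let

$$U(x)=\frac{\sin N\theta}{\sin\theta}=N\prod_{k=1}^{(N-1)/2}\Big(1-\frac x{x_k}\Big),\qquad x_k=\sin^2\frac{k\pi}N.$$

Since $U(1)^2=1$, there is a polynomial $f$ of degree $N-1$ with

$$f'(x)=\frac{U(x)^2-1}{1-x}.$$

Take $F(z)=f(z_1)$. Then $g_1=(1-x)f'$ and $g_2=-xf'$, so

$$1+g_1=\frac{\sin^2N\theta}{\sin^2\theta},\qquad 1+g_2=\frac{\cos^2N\theta}{\cos^2\theta}.$$

Both expressions are nonnegative, and the first vanishes at $x_1$. Hence $A=1$. The transformation is

$$\hat x=x+\frac{\sin^2N\theta-x}{K}. \tag{14}$$

**Step 2: The starting point.** On $[0,x_1]$ the function $U$ is a product of nonnegative decreasing affine functions. It is therefore convex, and it decreases strictly from $N$ to $0$. Define $x_0\in(0,x_1)$ by $U(x_0)=\sqrt3$, and put

$$K=\frac{2x_0}{x_1-x_0}.$$

Since $g_1=2$ at $x_0$, the transformation sends $x_0$ to $x_1$.

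We have $U'(x_1)=-N/(2x_1\cos(\pi/N))$. By convexity,

$$\sqrt3\ge|U'(x_1)|\,(x_1-x_0)\ge\frac{N(x_1-x_0)}{2x_1}.$$

Thus $K=2x_1/(x_1-x_0)-2\ge N/\sqrt3-2$.

**Step 3: The objective decreases.** On $[x_0,x_1]$ the function $U$ lies below its chord, which falls from $\sqrt3$ to $0$. The square of this chord has mean value one. Hence $\int_{x_0}^{x_1}(U^2-1)\,dx\le0$.

Let $\bar x\in(x_0,x_1)$ be the point where $U=1$. The function $U^2-1$ is positive before $\bar x$ and negative after it, while $1/(1-x)$ is strictly increasing. Therefore

$$f(x_1)-f(x_0)=\int_{x_0}^{x_1}\frac{U^2-1}{1-x}\,dx<\frac1{1-\bar x}\int_{x_0}^{x_1}(U^2-1)\,dx\le0.$$

For $d\ge2$, the bound on $\kappa_d$ follows by taking the odd $N\in\{d,d+1\}$. For $d=1$ it is trivial. Q.E.D.

This completes the proof of (4). The same polynomials give two further facts.

First, doubling the threshold fails already in degree four. For $N=5$, the point $x=1/4$ is a nondegenerate local maximum of $f$, and (14) has derivative $1-6/K$ there. For every $K<3$, steps from nearby points therefore decrease $f$.

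Second, Theorem 1 cannot be proved by showing that $\Phi_K$ is convex. By (6), convexity requires $d\hat x/dx\ge0$. At $\theta=3\pi/(4N)$ the derivative of $\sin^2N\theta$ with respect to $x$ is at most $-2N^2/(3\pi)$. So in this example convexity needs $K$ of order $d^2$, whereas growth needs only order $d$.

## 5. EXPLICIT CONSTANTS

The thresholds $A_i$ may be hard to compute when the range of $F$ is known in advance, for example when $F$ is a probability. We now give constants that use only the degree and the range.

Let $d_i\le d$ be the degree of $F$ in row $i$. Let $\omega_i$ be the largest value of $|F(z)-F(z')|$ over points $z,z'\in D$ that differ only in row $i$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Theorem 3** *Let $F$ be a real polynomial of degree at most $d$, and let*

$$K_i\ge\tfrac12\,d_i(d+d_i)\,\omega_i. \tag{15}$$

*Then $\Phi_K$ is convex and nondecreasing in each variable. For every $z\in D$ we have $\hat z\in D$ and*

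$$F(\hat z)-F(z)\ge\sum_iK_i\,\mathrm{KL}(\hat z_i\,\|\,z_i). \tag{16}$$

*In particular, $K\ge d^2\omega$ suffices for one row, and the coefficient $d^2$ cannot be lowered for any $d$.*

**Proof**

**Step 1: First derivatives.** Replace row $i$ of $z$ by $(1-s)z_i+se_j$, where $e_j$ is the $j$th vertex of the simplex. The derivative of $F$ at $s=0$ is $g_{ij}(z)$. Markov's inequality gives

$$|g_{ij}|\le d_i^2\omega_i\le K_i. \tag{17}$$

Hence $\hat z\in D$, and $\Phi_K$ is nondecreasing by (6).

**Step 2: Second derivatives.** At $p\in D^\circ$, consider the symmetric form

$$R(v,w)=v^{T}\nabla^2F(p)\,w+\frac12\sum_{ij}g_{ij}\frac{v_{ij}w_{ij}}{p_{ij}}$$

on tangent vectors. Put $\alpha_i=d\,d_i\omega_i/2$. We claim that

$$R(v,v)\ge-\sum_i\alpha_i\|v_i\|_p^2. \tag{18}$$

Let $v$ be an eigenvector of $R$, with eigenvalue $\lambda$, relative to the positive definite form $\sum_i\alpha_i\|v_i\|_p^2$. Scale it so that $\max_k\|v_k\|_p=1$, and let row $i$ attain this maximum. Let $w$ agree with $v$ in row $i$ and vanish elsewhere. Then $R(v,w)=\lambda\alpha_i$.

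Take the curve (13). Let $\varphi(s,r)$ be the value of $F$ when row $i$ is $\gamma_i(s+r)$ and each other row $k$ is $\gamma_k(s)$. Since $\gamma_{ij}''(0)=(v_{ij}^2/p_{ij}-p_{ij})/2$ and $\|v_i\|_p=1$, the chain rule gives

$$\partial_s\partial_r\varphi(0,0)=R(v,w).$$

As a function of $r$, $\varphi$ is a trigonometric polynomial of degree at most $d_i$ whose range has length at most $\omega_i$. Bernstein's inequality gives $|\partial_r\varphi|\le d_i\omega_i/2$. Next, $\partial_r\varphi(s,0)$ is a trigonometric polynomial of degree at most $d$ in $s$. A second application gives $|R(v,w)|\le\alpha_i$. Thus $|\lambda|\le1$, which proves (18).

**Step 3: Convexity.** Adding a constant $c$ to row $i$ of $u$ adds $K_ic$ to $\Phi_K$. It therefore suffices to test the Hessian on vectors $h$ with $\sum_jp_{ij}h_{ij}=0$ for all $i$. Along $u+sh$, at $s=0$, we have

$$p'_{ij}=v_{ij}:=p_{ij}h_{ij},\qquad p''_{ij}=p_{ij}\big(h_{ij}^2-\|v_i\|_p^2\big),\qquad(\log S_i)''=\|v_i\|_p^2.$$

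By (15), (17) and (18),

$$\begin{aligned}h^T\nabla^2\Phi_K\,h&=R(v,v)+\frac12\sum_{ij}g_{ij}\frac{v_{ij}^2}{p_{ij}}+\sum_iK_i\|v_i\|_p^2\\&\ge\sum_i\Big(K_i-\alpha_i-\frac{d_i^2\omega_i}2\Big)\|v_i\|_p^2\ \ge0.\end{aligned}$$

**Step 4: Growth.** Suppose first that $z\in D^\circ$ and that the inequalities (15) are strict. Then $\hat z\in D^\circ$. Convexity and (6) give

$$F(\hat z)-F(z)=\Phi_K(\log\hat z)-\Phi_K(\log z)\ge\sum_{ij}K_i\hat z_{ij}\log\frac{\hat z_{ij}}{z_{ij}}.$$

Each summand equals $K_iz_{ij}\,r\log r$ with $r=1+g_{ij}/K_i$. So (16) follows in general by continuity.

**Step 5: Sharpness.** On the simplex $z_1+z_2=1$, with $z_1=\sin^2\theta$, take

$$F=\frac12\cos2d\theta=\frac12\sum_{k=0}^d(-1)^k\binom{2d}{2k}z_1^kz_2^{d-k}. \tag{19}$$

Here $\omega=1$, and $g_1=-d^2$ at $z_1=0$. If $0<K<d^2$, then $\hat z_1<0$ for all small positive $z_1$. Q.E.D.

For comparison, suppose one adds $\lambda(z_1+z_2)^d$ to (19) in order to apply the Baum–Eagon inequality. This requires $\lambda\ge\frac12\binom{2d}{2k}/\binom dk$ for all odd $k$, so $\lambda$ must be at least of order $2^d$.

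The passage from convexity to growth in Step 4 is the concave–convex procedure [15]. Convexity in logarithmic coordinates also underlies the recent analysis of multiplicative methods by Chu and Li [5], and an analogous shift is used for polynomials on the sphere in [13]. The contribution of Theorem 3 is the value (15).

## 6. GROWTH TRANSFORMATIONS FOR GAUSSIAN DENSITIES

In the Gaussian transformations of [8], the variables are values of a density at sample points. There a finite positivity threshold need not exist. For example, let $z=\mathcal N(y;\mu,\sigma^2)$, $F=-z$ and $y-\mu=2\sigma$. The EB update with denominator $K>0$ satisfies $\hat\sigma^2\le\sigma^2(1-3z/K)$, which is negative for small $\sigma$.

A uniform constant does exist when point values are replaced by probabilities of cells, as in the discrete approximation used by Normandin [10]. We allow soft cells. For each $i$, let $w_{ij}$ be finitely many nonnegative measurable functions on $\mathbb R^n$ with $\sum_jw_{ij}=1$, none of which vanishes almost everywhere. For $Y_i\sim\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i$ positive definite, put

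$$z_{ij}=\mathbb E\,w_{ij}(Y_i),\qquad m_{ij}=\frac{\mathbb E[w_{ij}(Y_i)Y_i]}{z_{ij}},\qquad Q_{ij}=\frac{\mathbb E[w_{ij}(Y_i)Y_iY_i^T]}{z_{ij}}.$$

Define

$$\hat\mu_i=\frac{\sum_jc_{ij}m_{ij}+C_i\mu_i}{\sum_jc_{ij}+C_i},\qquad\hat\Sigma_i=\frac{\sum_jc_{ij}Q_{ij}+C_i(\mu_i\mu_i^T+\Sigma_i)}{\sum_jc_{ij}+C_i}-\hat\mu_i\hat\mu_i^T. \tag{20}$$

These are the usual EB formulae, with a sample $y$ and its square $yy^T$ replaced by the moments of a cell.

**Theorem 4** *Let $F$ be a real polynomial of degree at most $d$, and let the denominators $K_i$ in (20) satisfy (15). Then every $\hat\Sigma_i$ is positive definite, and*

$$F\big(z(\hat\mu,\hat\Sigma)\big)-F\big(z(\mu,\Sigma)\big)\ge\sum_iK_i\,\mathrm{KL}\big(\mathcal N(\hat\mu_i,\hat\Sigma_i)\,\|\,\mathcal N(\mu_i,\Sigma_i)\big).$$

**Proof** Let $\hat z=T^K(z)$, which lies in $D$ by Theorem 3. Since $\sum_jz_{ij}(m_{ij},Q_{ij})=(\mu_i,\ \mu_i\mu_i^T+\Sigma_i)$, formula (20) says that

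$$\hat\eta_i:=(\hat\mu_i,\ \hat\mu_i\hat\mu_i^T+\hat\Sigma_i)=\sum_j\hat z_{ij}(m_{ij},Q_{ij}).$$

Thus $\hat\Sigma_i$ is the covariance of the probability density $\sum_j(\hat z_{ij}/z_{ij})\,w_{ij}(y)\,\mathcal N(y;\mu_i,\Sigma_i)$. It is therefore positive definite.

Use the natural parameters $\theta_i=(\Sigma_i^{-1}\mu_i,-\frac12\Sigma_i^{-1})$, which range over an open convex set, and the statistic $s(y)=(y,yy^T)$. Put

$$u_{ij}(\theta)=\log\int w_{ij}(y)e^{\langle\theta_i,s(y)\rangle}dy,\qquad\psi(\theta_i)=\log\int e^{\langle\theta_i,s(y)\rangle}dy.$$

Each $u_{ij}$ is convex by Hölder's inequality, and its gradient is $(m_{ij},Q_{ij})$. By Theorem 3, $\Phi_K$ is convex and nondecreasing. Hence

$$\Phi_K(u(\theta))=F(z(\theta))+\sum_iK_i\psi(\theta_i)$$

is convex in $\theta$. By (6), its gradient with respect to $\theta_i$ is $K_i\hat\eta_i$. Therefore

$$F(z(\hat\theta))-F(z(\theta))\ge\sum_iK_i\Big(\langle\hat\eta_i,\hat\theta_i-\theta_i\rangle-\psi(\hat\theta_i)+\psi(\theta_i)\Big).$$

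The expression in parentheses is the stated divergence. Q.E.D.

The constant in Theorem 4 involves only the degrees and the numbers $\omega_i$. It does not depend on the dimension, the choice of cells or the current parameters.

The order $d^2$ is again necessary. Take $n=1$, the cells $y>0$ and $y\le0$, and the polynomial $F=\frac12\cos\big(d\arcsin(2z_1-1)\big)$ with $d$ even. Then $\omega=1$, and $F$ has a nondegenerate maximum at $\mu/\sigma=0$. Starting from $(\mu,\sigma)=(\varepsilon,1)$, formula (20) gives

$$\hat\mu/\hat\sigma=\Big(1-\frac{d^2}{\pi K}\Big)\varepsilon+O(\varepsilon^2).$$

So $F$ decreases for small $\varepsilon\neq0$ whenever $0<K<d^2/(2\pi)$.

Finally, Theorem 4 covers densities with a covariance floor $\Sigma_0\succ0$. For samples $y_j$, take $w_{ij}(y)=\delta\,\mathcal N(y_j;y,\Sigma_0)$ with $\delta>0$ small enough that these functions sum to less than one, and add one slack cell. Then $z_{ij}=\delta\,\mathcal N(y_j;\mu_i,\Sigma_i+\Sigma_0)$. Every polynomial in these densities thus has a growth transformation (20) with one set of denominators valid for all means and covariances.
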